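# Critical Variational–Hemivariational Inequalities with Convolution Memory: An Exact Well-Posedness Criterion for Kernels of Finite Index

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a variational–hemivariational inequality with a linear convolution memory term in a real Hilbert space, allowing equality in the usual smallness condition. The scalar kernel is assumed to have finite index: on $(0,1)$ it is Hölder continuous in the $L^1$ sense, and its truncated Laplace transform decays at most polynomially on the real axis. Let $\mu(\beta)$ be the largest amount by which the real part of this transform falls below zero in the half-plane $\operatorname{Re}z\ge\beta$. We prove that well-posedness is decided by the integral $\int^\infty\beta^{-2}\log\mu(\beta)\,d\beta$. If it diverges, there is a unique bounded solution for every bounded load, provided that the constraint set is bounded or the nonconvex potential is Lipschitz. No compactness is needed. If it converges, uniqueness fails for a disc in the plane and a bounded load. Moreover, in every infinite-dimensional Hilbert space there is then a problem with bounded constraint set, Lipschitz operator and continuous load which has no solution on any time interval.

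**Keywords:** variational–hemivariational inequality; history-dependent operator; smallness condition; maximal monotone operator; Volterra equation; logarithmic integral; nonexistence

**MSC:** 47J20; 47H05; 45D05; 45N05; 49J53

## 1. Introduction

History-dependent variational–hemivariational inequalities describe contact processes in which the material or the interface has memory [1,2]. Their analysis usually rests on a smallness condition, which requires a strongly monotone operator to dominate the nonconvex part of the problem strictly. In this paper we ask when the memory itself makes the problem well-posed once this strict domination is lost.

Let $H$ be a real Hilbert space, let $k\in L^1_{\rm loc}(\mathbb R_+)$ be real-valued, and write $(k*u)(t)=\int_0^tk(t-r)u(r)\,dr$. We look for a function $u$ such that, for almost every $t\in(0,T)$,

$$
\begin{aligned}u(t)\in K,\quad &(Au(t)+(k*u)(t),v-u(t))+\psi(v)-\psi(u(t))\\&+g^0(u(t);v-u(t))\ge (f(t),v-u(t))\qquad\forall\,v\in K.\end{aligned}\tag{1}
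$$

Here $K$ and $\psi$ are convex, $A$ is strongly monotone with constant $m_A$, and $g^0$ is the Clarke directional derivative of a function whose subdifferential is relaxed monotone with constant $\alpha_g$.

Our starting point is the work of Sofonea [3]. He showed that the instantaneous part of (1) is governed by a maximal monotone operator $M$ whenever $m_A\ge\alpha_g$. For inequalities without memory and with bounded $K$, he obtained solutions even in the *critical case* $m_A=\alpha_g$. His theorem on history-dependent inequalities [3, Theorem 7] covers (1) when $k$ is locally bounded and $f$ is continuous, but it requires $m_A>\alpha_g$. Maximal monotonicity is also combined with memory terms in [4,5], for problems which contain a time derivative of the unknown. The critical case of (1) offers neither a derivative nor a positive monotonicity constant to absorb the memory.

To describe our result, put

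$$
\hat k(z)=\int_0^1e^{-zt}k(t)\,dt,\qquad \mu(\beta)=\sup_{\operatorname{Re}z\ge\beta}\big(-\operatorname{Re}\hat k(z)\big)\ge0.\tag{2}
$$

With the convention $\log0=-\infty$, consider the condition

$$
\int_1^\infty\frac{\log\mu(\beta)}{\beta^2}\,d\beta=-\infty.\tag{3}
$$

We work with kernels of *finite index* (Definition 2). They include all Abel kernels $t^{\alpha-1}$, $\alpha>0$, and all kernels with $k(0+)\ne0$ which are Hölder continuous or of bounded variation. For such kernels, infinite-dimensional $H$, bounded $K$ and $m_A\ge\alpha_g$, we prove that

*existence for all data, uniqueness for all data, and condition (3) are equivalent.*

The equivalence between uniqueness and (3) holds as soon as $\dim H\ge2$.

The question also belongs to the theory of nonlinear Volterra equations. Indeed, $y=f-k*u$ satisfies

$$
y+k*M^{-1}y\ni f.\tag{4}
$$

Several sufficient conditions for the solvability of (4) are classical. They involve positivity or frequency-domain conditions [6,7], the assumptions $k(0)>0$ and $k'\in BV$ [8,9], or complete positivity [10]; see also [11]. These works allow operators $M^{-1}$ of arbitrary growth, which our existence theorem does not. Convolution complementarity problems, including those of fractional index, are treated in [12,13]. We are not aware of an earlier necessary and sufficient condition on the kernel. Condition (3) allows the real part of the Laplace transform to take negative values in every right half-plane. On the other hand, it fails for some positive decreasing $C^1$ kernels.

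Exponentially weighted Plancherel estimates are a standard tool in this subject [11]. We combine them with Harnack's inequality and an iteration in the spirit of Osgood's uniqueness theorem [14]. The counterexamples pass a disturbance along a sequence of growing exponentials, as in classical nonuniqueness constructions for the Cauchy problem [15, Section 13.6]. The final contradiction in the nonexistence proof adapts an idea from Yorke's counterexample to Peano's theorem [16], which is related to Kakutani's fixed point free map of the ball.

Section 2 contains the assumptions and auxiliary facts. Section 3 gives the main estimate, from which existence and uniqueness follow in Section 4. The two counterexamples are constructed in Sections 5 and 6. Section 7 states the resulting equivalence and applies it to specific kernels, and Section 8 lists some remaining questions.

## 2. Preliminaries

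We denote the inner product and norm of $H$ by $(\cdot,\cdot)$ and $\|\cdot\|$, and the identity by $I$. Measurable means strongly measurable. Functions of time are extended by zero to $t<0$. Complex Hilbert spaces, including $\mathbb C$, are regarded as real ones by taking the real part of the inner product. For standard facts on maximal monotone operators we refer to [17].

We use the following assumptions on the data.

$$K\subset H\text{ is nonempty, closed and convex.}\tag{5}$$

$$A:H\to H\text{ is demicontinuous and strongly monotone with constant }m_A>0.\tag{6}$$

$$\psi:H\to\mathbb R\text{ is convex and lower semicontinuous.}\tag{7}$$

$$
\begin{cases}g:H\to\mathbb R\text{ is locally Lipschitz and, for some }\alpha_g>0,\\ g^0(v_1;v_2-v_1)+g^0(v_2;v_1-v_2)\le\alpha_g\|v_1-v_2\|^2\quad\forall\,v_1,v_2\in H.\end{cases}\tag{8}
$$

$$m_A\ge\alpha_g.\tag{9}$$

$$f\in L^\infty(0,T;H).\tag{10}$$

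$$K\text{ is bounded, or }g\text{ is Lipschitz continuous on }H.\tag{11}$$

**Definition 1.** *A solution of (1) on $(0,T)$ is a function $u\in L^\infty(0,T;H)$ which satisfies (1) almost everywhere.*

The next result is contained in [3, Propositions 7 and 8]. In it, $\partial$ and $\partial^c$ are the Clarke and convex subdifferentials, and $I_K$ is the indicator function of $K$.

**Proposition 1.** *Assume (5)–(9). Then $M=A+\partial g+\partial^c(\psi+I_K)$ is maximal monotone with domain $K$, and (1) is equivalent to*

$$
Mu(t)+(k*u)(t)\ni f(t).\tag{12}
$$

In the counterexamples we take a monotone Lipschitz operator $B$ and set

$$
A=I+B,\qquad \psi=0,\qquad g=-\tfrac12\|\cdot\|^2.\tag{13}
$$

Then (6)–(9) hold with $m_A=\alpha_g=1$, and $M=B+N_K$, where $N_K$ is the normal cone. This choice also explains Definition 1. If $B=0$, $K=[-1,1]$ and $k=1$, then $u=f'$ is a solution for every $1$-Lipschitz $f$ with $f(0)=0$. Thus solutions need not be continuous.

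**Proposition 2.** *Let $W:[t_0,T]\times H\to H$ be continuous and uniformly Lipschitz in its second variable, and let $h\in L^\infty(t_0,T;H)$. Then the equation*

$$w(t)=W\Big(t,\,h(t)-\int_{t_0}^tk(t-r)w(r)\,dr\Big)$$

*has a unique solution in $L^\infty(t_0,T;H)$. The solution is continuous if $h$ is.*

**Proof.** For large $\beta$, the right-hand side is a contraction for the norm $\operatorname{ess\,sup}e^{-\beta t}\|w(t)\|$. The last assertion holds because the convolution of an integrable function with a bounded one is continuous. □

If a maximal monotone operator is strongly monotone with constant $c>0$, its inverse is defined on $H$ and is $c^{-1}$-Lipschitz. Proposition 2 therefore gives the unique solvability of (12) for such operators.

**Definition 2.** *Let $k_1=k\mathbf 1_{(0,1)}$. The kernel $k$ has finite index if there are constants $C_0>0$, $s\in(0,1]$, $N>0$ and $\beta_0\ge1$ such that*

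$$\int_{\mathbb R}|k_1(t+h)-k_1(t)|\,dt\le C_0h^s\qquad\forall\,h>0,\tag{14}$$

$$|\hat k(\beta)|\ge\beta^{-N}\qquad\forall\,\beta\ge\beta_0.\tag{15}$$

We assume (14) from now on. When (15) is not assumed, we put $\beta_0=1$.

Apart from one continuation argument in Section 4, we only need to study (12) for $t\le1$. In Sections 2–6 we therefore write $k$ for $k_1$. Multiplying (12) by a positive constant affects neither (3) nor the class of admissible data, and it preserves (15) after a change of $N$ and $\beta_0$. Hence we may assume in the proofs that

$$\|k\|_{L^1}\le1,\qquad C_0=1.$$

**Lemma 1.** *The following statements hold.*

(a) *If $t\le t'$ and $\|w\|\le R$ on $(0,t')$, then $\|(k*w)(t')\|\le R$ and $\|(k*w)(t')-(k*w)(t)\|\le R(t'-t)^s$.*

(b) *If $\|w\|\le1$ and $\|\int_0^tw\|\le X\le1$ for all $t$, then $\|k*w\|\le3X^{s/2}$ everywhere.*

(c) *$|\hat k(z)|\le4|z|^{-s}$ for $\operatorname{Re}z\ge0$, $z\neq 0$.*

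**Proof.** Part (a) is immediate from (14).

For (b), let $w_h(t)=h^{-1}\int_{t-h}^tw$. Then $\|w_h\|\le2X/h$, and (a) gives $\|k*w-k*w_h\|\le h^s$. If $X>0$, take $h=\sqrt X$. If $X=0$, then $w=0$.

For (c), condition (14) gives $|(1-e^{-zh})\hat k(z)|\le h^s$. Take $h=1/|z|$ and use $|1-e^{-\zeta}|\ge3-e>1/4$ for $|\zeta|=1$. □

The function $\mu$ is nonincreasing, takes values in $[0,1]$ and tends to zero at infinity. It is continuous, since $|\hat k'|\le1$ in the right half-plane. We can thus define the nondecreasing function

$$b(L)=\min\{\beta\ge\beta_0:\ \mu(\beta)\le e^{-L}\},\qquad L>0.$$

Tonelli's theorem gives

$$
\int_{\beta_0}^\infty\frac{\log(1/\mu(\beta))}{\beta^2}\,d\beta=\int_0^\infty\!\!\int_{b(L)}^\infty\frac{d\beta}{\beta^2}\,dL=\int_0^\infty\frac{dL}{b(L)}.\tag{16}
$$

Consequently, (3) holds if and only if the last integral diverges.

## 3. A Stability Estimate

In this section $k$ has finite index. By the monotonicity of $M$, the difference $w$ of two solutions of (12) satisfies $(k*w,w)\le0$ almost everywhere. This leads us to define, for $\eta\ge0$,

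$$
\Omega(\eta)=\sup\Big\{\max_{0\le t\le1}\Big\|\int_0^tw\Big\|\ :\ \|w\|_{L^\infty(0,1;H)}\le1,\ \int_0^1(k*w,w)^+dt\le\eta\Big\}.
$$

We shall prove that (3) implies $\Omega(\eta)\to0$ as $\eta\to0$. We write $\|v\|_\beta^2=\int_0^\infty e^{-2\beta t}\|v(t)\|^2dt$.

**Lemma 2.** *Let $a\ge\beta_0$ and $\beta=2a$, and assume that $\mu(a)<\beta^{-N}$. If $v\in L^2(\mathbb R_+;H)$ and $y(t)=\int_0^tv$, then*

$$
\beta^{-N}\|y\|_\beta^2\le\int_0^\infty e^{-2\beta t}(k*v,v)\,dt+\mu(a)\|v\|_\beta^2.\tag{17}
$$

**Proof.** The function $h=\operatorname{Re}\hat k+\mu(a)$ is harmonic and nonnegative for $\operatorname{Re}z>a$. Since $\hat k(\beta)\ge-\mu(a)>-\beta^{-N}$, condition (15) forces $\hat k(\beta)\ge\beta^{-N}$. Hence $h(\beta)\ge\beta^{-N}$.

By the Herglotz representation, there are $c\ge0$ and a positive measure $\nu$ such that

$$h(\beta+i\xi)=c+\int_{\mathbb R}\frac{d\nu(r)}{a^2+(\xi-r)^2}.$$

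The Cauchy–Schwarz inequality gives $a^2+(\xi-r)^2\le(2+\xi^2/a^2)(a^2+r^2)$. Since $a\ge1$, we obtain the Harnack estimate

$$h(\beta+i\xi)\ge\frac{h(\beta)}{2+\xi^2/a^2}\ge\frac{\beta^{-N}}{|\beta+i\xi|^2}.$$

Let $\hat v$ be the Laplace transform of $v$, with values in the complexification of $H$. By Plancherel's theorem, the right-hand side of (17) equals

$$\frac1{2\pi}\int_{\mathbb R}h(\beta+i\xi)\|\hat v(\beta+i\xi)\|^2d\xi .$$

The Laplace transform of $y$ is $\hat v(z)/z$, so (17) follows. □

The next lemma propagates smallness over a time interval of length comparable to $L/b(L)$.

**Lemma 3.** *There is $L_*\ge2$, depending only on $N$, with the following property. Let $L\ge L_*$ and $b(L)\le L^2$. Assume that $\|w\|\le1$ on $(0,1)$ and $\int_0^1(k*w,w)^+dt\le e^{-L}$, and put $X(t)=\max_{r\le t}\|\int_0^rw\|$. If*

$$0\le t_0\le t_1\le1,\qquad t_1-t_0\le\frac{L}{16\,b(L)},\qquad X(t_0)\le e^{-2L/s},$$

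*then $X(t_1)\le e^{-L/16}$.*

**Proof.** Put $w_0=w\mathbf 1_{(0,t_0)}$. By Lemma 1(b), $\|k*w_0\|\le3e^{-L}$. Let $v(t)=w(t_0+t)$ for $0<t<t_1-t_0$, and let $v=0$ elsewhere. On that interval,

$$(k*v)(t)=(k*w)(t_0+t)-(k*w_0)(t_0+t).$$

Therefore, with $\beta=2b(L)$,

$$\int_0^\infty e^{-2\beta t}(k*v,v)\,dt\le4e^{-L}.$$

For large $L$ we have $\mu(b(L))\le e^{-L}<(2L^2)^{-N}\le\beta^{-N}$. Moreover, $\|v\|_\beta\le1$. Lemma 2 now shows that $y(t)=\int_0^tv$ satisfies $\|y\|_\beta^2\le5\beta^Ne^{-L}$.

Integrating the inequality $(e^{-2\beta t}\|y\|^2)'\le2e^{-2\beta t}(y,v)$, we find

$$e^{-2\beta t}\|y(t)\|^2\le2\|y\|_\beta\|v\|_\beta\le2\sqrt5\,\beta^{N/2}e^{-L/2}.$$

Since $\beta(t_1-t_0)\le L/8$ and $s\le1$, it follows that

$$X(t_1)\le e^{-2L}+3(2L^2)^{N/4}e^{-L/8}.$$

This is at most $e^{-L/16}$ when $L$ is large. □

**Proposition 3.** *Let $Q=32/s$. If $L_*\le L<L'$ and*

$$\int_L^{L'}\frac{d\ell}{b(\ell)}\ge17Q,\tag{18}$$

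*then $\Omega(e^{-L'})\le e^{-L/16}$. In particular:*

(a) *If (3) holds, then $\Omega(0)=0$ and $\Omega(\eta)\to0$ as $\eta\to0$.*

(b) *If $\mu(\beta)=O(e^{-c\beta})$ for some $c>0$, then $\Omega(\eta)=O(\eta^\gamma)$ as $\eta\to0$, for some $\gamma>0$.*

**Proof.** Let $w$ be admissible in the definition of $\Omega(e^{-L'})$, and define $X$ as in Lemma 3. Put $L_j=Q^jL$ and choose $n$ with $L_n\le L'<L_{n+1}$. For $0\le j\le n$, let

$$\sigma_j=\frac{L_j}{16\,b(L_j)}\ \text{ if }b(L_j)\le L_j^2,\qquad \sigma_j=0\ \text{ otherwise}.$$

Define $t_{n+1}=0$ and $t_j=\min\{1,t_{j+1}+\sigma_j\}$. We claim that $X(t_j)\le e^{-L_j/16}$ for all $j$.

This is clear for $j=n+1$. The passage from $j+1$ to $j$ is trivial if $\sigma_j=0$. Otherwise it follows from Lemma 3, because $L_{j+1}/16=2L_j/s$.

Since $b$ is nondecreasing and $\sum_j1/L_j\le1$, we have

$$16\sum_{j=0}^n\sigma_j\ge\sum_{j=0}^n\Big(\frac{L_j}{b(L_j)}-\frac1{L_j}\Big)\ge\frac1Q\int_L^{L'}\frac{d\ell}{b(\ell)}-1\ge16.$$

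Thus $t_0=1$, which proves the estimate.

Under (3), identity (16) shows that every $L$ admits an $L'$ satisfying (18). This gives (a). In case (b) we have $b(\ell)=O(\ell)$, so $L'$ can be taken to be a fixed multiple of $L$. □

## 4. An Existence and Uniqueness Result

We now apply Proposition 3 to (1). For $\varepsilon>0$, let $u_\varepsilon$ be the solution obtained when $A$ is replaced by $A+\varepsilon I$. It exists and is unique by Proposition 2, and it can be computed by successive approximations.

**Theorem 1.** *Let $k$ have finite index and satisfy (3). Let $T>0$ and assume (5)–(10). Then:*

(a) *Inequality (1) has at most one solution on $(0,T)$.*

(b) *Under assumption (11), it has a solution $u$.*

(c) *Assume (11) and $T=1$, and let $\tilde u$ be the solution for a second bounded load $\tilde f$. Put $u_0=u$. For all sufficiently small $\varepsilon\ge0$,*

$$
\max_{0\le t\le1}\Big\|\int_0^t(u_\varepsilon-\tilde u)\Big\|\le2R\,\Omega\big(\varepsilon+\|f-\tilde f\|_{L^1(0,1;H)}\big),
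$$

*where $R$ depends only on $k$, $M$ and a bound for the two loads.*

**Proof.** We first let $T\le1$.

*Step (i): Uniqueness.* Let $w$ be the difference of two solutions, divided by a constant so that $\|w\|\le1$, and extended by zero. Then $(k*w,w)\le0$ almost everywhere. Since $\Omega(0)=0$, we obtain $w=0$.

*Step (ii): A uniform bound.* Assume (11). Extending $f$ by zero, we may take $T=1$. There is $C\ge1$ such that

$$\|v\|\le C(1+\|z\|)\qquad\text{whenever }z\in Mv.\tag{19}$$

This is obvious if $K$ is bounded. If $g$ is Lipschitz, fix $v_0\in K$ and $z_0\in Mv_0$, and use $m_A\|v-v_0\|\le\|z-z_0\|+2\operatorname{Lip}(g)$.

For $\varepsilon\le1/(2C)$, applying (19) with $z=f-k*u_\varepsilon-\varepsilon u_\varepsilon$ gives

$$\|u_\varepsilon\|\le2C\big(1+\|f\|+|k|*\|u_\varepsilon\|\big)\quad\text{a.e.}$$

Choose $\beta>0$ such that $2C\int_0^1e^{-\beta t}|k|\,dt\le1/2$. Taking the weighted supremum, we find

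$$\|u_\varepsilon\|_{L^\infty}\le4Ce^\beta(1+\|f\|_{L^\infty}).$$

The same bound holds for a solution with $\varepsilon=0$. Let $R\ge1$ be such a bound for both $f$ and $\tilde f$.

*Step (iii): Comparison.* Let $\tilde u_{\varepsilon'}$ correspond to $\tilde f$ and $\varepsilon'\le 1/(2C)$, and put $w=(u_\varepsilon-\tilde u_{\varepsilon'})/(2R)$. The monotonicity of $M$ gives $(k*w,w)\le\varepsilon+\varepsilon'+\|f-\tilde f\|$ almost everywhere. Hence

$$
\max_{0\le t\le1}\Big\|\int_0^t(u_\varepsilon-\tilde u_{\varepsilon'})\Big\|\le2R\,\Omega\big(\varepsilon+\varepsilon'+\|f-\tilde f\|_{L^1}\big).\tag{20}
$$

This argument also applies to solutions with $\varepsilon=0$ or $\varepsilon'=0$. Thus (c) will follow from (b).

*Step (iv): Passage to the limit.* By (20) with $\tilde f=f$ and Proposition 3(a), the primitives of $u_\varepsilon$ converge uniformly as $\varepsilon\to0$. Therefore $u_\varepsilon$ converges weakly in $L^2(0,1;H)$ to a function $u$ with $\|u\|\le R$. By Lemma 1(b),

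$$y_\varepsilon:=f-k*u_\varepsilon-\varepsilon u_\varepsilon\ \longrightarrow\ y:=f-k*u\quad\text{in }L^\infty(0,1;H).$$

Put $v=(I+M)^{-1}(u+y)$, so that $u+y-v\in Mv$ almost everywhere. Since $y_\varepsilon\in Mu_\varepsilon$,

$$\int_0^1\big(y_\varepsilon-(u+y-v),\,u_\varepsilon-v\big)\,dt\ge0.$$

In the limit we obtain $\int_0^1\|u-v\|^2dt\le0$. Thus $v=u$ and $y\in Mu$, which is (12).

*Step (v): Continuation.* We return to the untruncated kernel and an arbitrary $T$. Suppose that $u$ is known on $(0,j)$, where $j<T$ is an integer. Then $u(j+\cdot)$ has to solve (12) on an interval of length at most one, with the bounded load

$$f(j+t)-\int_0^jk(j+t-r)u(r)\,dr.$$

Existence and uniqueness follow by induction. □

**Remark 1.** Part (a) holds for (12) with any maximal monotone operator $M$, and parts (b) and (c) hold for any such operator satisfying (19). No other property of $M$ was used. If $f\in L^\infty_{\rm loc}(\mathbb R_+;H)$, the solutions on finite intervals combine into a unique solution on $\mathbb R_+$.

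## 5. A Nonuniqueness Result

In this section and the next we assume that (14) holds and (3) fails. Condition (15) is not needed. We begin by selecting a sequence of growing exponentials.

By (16), $\int_0^\infty dL/b(L)<\infty$. Put

$$\mu_n=e^{-2^n},\qquad \delta_n=\mu_n^{6/s},$$

so that $\mu_{n+1}=\mu_n^2$. For large $n$ we have $b(2^n)>\beta_0$, and hence $\mu(b(2^n))=\mu_n$. By Lemma 1(c), the corresponding supremum in (2) is attained. Thus there is $z_n=\beta_n+i\xi_n$ with $\beta_n\ge b(2^n)$ such that

$$c_n:=-\hat k(z_n)\quad\text{satisfies}\quad \operatorname{Re}c_n=\mu_n,\qquad \mu_n\le|c_n|\le1.$$

Since $b$ is nondecreasing, $\sum_n2^n/\beta_n\le2\int_0^\infty dL/b(L)$. The numbers

$$\tau_n=\delta_n+\frac1{\beta_n}\log\frac1{\mu_n^6\delta_n}=\delta_n+\Big(6+\frac6s\Big)\frac{2^n}{\beta_n}$$

are therefore summable. Fix $n_0$ so that $z_n$ is defined and $\mu_n\le1/10$ for all $n\ge n_0$, and so that $\sum_{n\ge n_0}\tau_n<1/2$. From now on $n\ge n_0$.

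**Lemma 4.** *Let $t_0\ge0$, $T>0$, and let $V:(0,T)\to\mathbb C$ be measurable with $|V|\le1$. If*

$$\Big|\int_0^Te^{-z_nt}(c_nV+k*V)\,dt\Big|\ge\mu_n^6\delta_n\,e^{-\beta_n(t_0+\delta_n)},$$

*then $T\le t_0+\tau_n$.*

**Proof.** Extend $V$ by zero. The Laplace transform of $c_nV+k*V$ vanishes at $z_n$, and $|k*V|\le1$. The integral in the statement therefore has modulus at most $\int_T^\infty e^{-\beta_nt}dt\le e^{-\beta_nT}$. Taking logarithms gives the result. □

**Theorem 2.** *Assume that (14) holds and (3) fails. Let $\dim H\ge2$, let $K$ be the closed unit ball, and take the data (13) with $B=0$. Then there are $T>0$ and $f\in L^\infty(0,T;H)$ for which (1) has two solutions that do not agree almost everywhere on any interval $(0,t)$.*

**Proof.** We identify a two-dimensional subspace of $H$ with $\mathbb C$. We construct the difference $w$ of the two solutions first, and we write $y=-k*w$.

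*Step (i): One stage of growth.* For $\phi\in\mathbb R$ and $y\in\mathbb C$, the equation

$$y=c_nw-\tfrac12\mu_ne^{i\phi}|w|$$

has a unique solution $w=W_n(\phi,y)$, by the contraction principle. The function $W_n$ is continuous and is $(2/\mu_n)$-Lipschitz in $y$. It also satisfies

$$\tfrac12|y|\le|W_n(\phi,y)|\le2|y|/\mu_n.\tag{21}$$

Suppose that $w$ is given on $(0,t_n)$, with $|w|\le1$ and $|y(t_n)|=\mu_n^4$. Choose $\phi_n\in[0,2\pi]$ and $\Lambda\ge0$ such that

$$\int_0^{t_n}e^{-z_nt}(c_nw+k*w)\,dt=\Lambda e^{i\phi_n}.$$

Using Proposition 2, continue $w$ for $t>t_n$ by the equation

$$w(t)=W_n(\xi_nt+\phi_n,\,y(t)).\tag{22}$$

Let $t_{n-1}\le\infty$ be the first time after $t_n$ at which $|y|=\mu_n^2$. By (21), $|w|\le2\mu_n\le1$ on $(t_n,t_{n-1})$. We claim that

$$\delta_n\le t_{n-1}-t_n\le\tau_n.\tag{23}$$

By Lemma 1(a), $|y(t)-y(t_n)|\le\mu_n^6$ for $t_n\le t\le\min\{t_{n-1},t_n+\delta_n\}$. This proves the lower bound. Together with (21), it also shows that $|w|\ge\mu_n^4/4$ on $(t_n,t_n+\delta_n)$.

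Equation (22) means that $c_nw+k*w=\frac12\mu_ne^{i(\xi_nt+\phi_n)}|w|$. For every finite $T\in[t_n+\delta_n,t_{n-1}]$ we therefore have

$$
\Big|\int_0^Te^{-z_nt}(c_nw+k*w)\,dt\Big|=\Lambda+\frac{\mu_n}2\int_{t_n}^Te^{-\beta_nt}|w|\,dt\ge\frac{\mu_n^5\delta_n}8e^{-\beta_n(t_n+\delta_n)}.
$$

Lemma 4 gives the upper bound in (23). At the end of this stage $|y(t_{n-1})|=\mu_n^2=\mu_{n-1}^4$, so the next stage can begin.

*Step (ii): Infinitely many stages.* The kernel does not vanish almost everywhere on any interval $(0,t)$. Otherwise $\mu(\beta)\le e^{-t\beta}$ and (3) would hold. Hence, for large $J$, there is a first time $t_J^J$ at which $|\int_0^tk|=\mu_J^4$, and $t_J^J\to0$ as $J\to\infty$.

Set $w^J=1$ on $(0,t_J^J)$. Apply Step (i) with $n=J,J-1,\dots,n_0$, and extend $w^J$ by zero afterwards. Denote the resulting times and phases by $t_n^J$ and $\phi_n^J$.

By Lemma 1(a), the functions $y^J=-k*w^J$ are uniformly bounded and equicontinuous. Along a diagonal subsequence, $y^J\to y$ uniformly on $[0,1]$, while $t_n^J\to t_n$ and $\phi_n^J\to\phi_n$ for each $n$. By (23), the times $t_n$ decrease strictly to zero and $T:=t_{n_0-1}<1$.

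On each interval $(t_n,t_{n-1})$, the functions $w^J$ converge pointwise to the function $w$ given by (22). Dominated convergence yields $y=-k*w$ on $[0,T]$. Moreover,

$$|y|\le\mu_n^2,\qquad |w|\le1,\qquad |y-c_nw|=\tfrac12\mu_n|w|\qquad\text{on }(t_n,t_{n-1}).\tag{24}$$

Since $|y(t_n)|=\mu_n^4\ne0$, the function $w$ does not vanish almost everywhere on any $(0,t_n)$.

*Step (iii): The two solutions.* Let $t\in(t_n,t_{n-1})$. If $w(t)=0$, then $y(t)=0$, and we set $u_\pm(t)=\eta_\pm(t)=0$. Otherwise write $y=(\lambda+i\kappa)w$ with $\lambda,\kappa$ real. By (24),

$$\mu_n/2\le\lambda\le3\mu_n/2,\qquad |\kappa|\,|w|\le\mu_n^2.$$

Define

$$r=\sqrt{1-|w|^2/4},\qquad u_\pm=ir\frac w{|w|}\pm\frac w2,\qquad \eta_\pm=\Big(\lambda\pm\frac{\kappa|w|}{2r}\Big)u_\pm .$$

Then $|u_\pm|=1$. Since $2r\ge1$, the coefficients in the definition of $\eta_\pm$ are nonnegative, so $\eta_\pm\in N_K(u_\pm)$. Finally,

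$$u_+-u_-=w,\qquad \eta_+-\eta_-=\lambda w+i\kappa w=-k*w.$$

Hence $f:=\eta_++k*u_+=\eta_-+k*u_-$ is bounded and measurable, and both $u_+$ and $u_-$ solve (12). □

## 6. A Nonexistence Result

We keep the notation $\mu_n,\delta_n,z_n,c_n,\tau_n$ of Section 5. Each exponential now serves as an amplifier which transmits a vector from one component of the unknown to the next.

**Theorem 3.** *Assume that (14) holds and (3) fails, and let $H$ be infinite-dimensional. Then there exist a nonempty bounded closed convex set $K$, a monotone Lipschitz operator $B:H\to H$ and a bounded function $f\in C(\mathbb R_+;H)$ such that (1), with the data (13), has no solution on $(0,T)$ for any $T>0$.*

**Proof.** *Step (i): The amplifiers.* For a continuous function $G$ vanishing on $(-\infty,0]$, with values in a complex Hilbert space, let $U_n[G]$ be the continuous solution of

$$c_nU+k*U=G.$$

Suppose that $\|G\|\le\mu_n^4$ and that $U=U_n[G]$ satisfies $\|U\|\le\mu_n$ up to time $t'$. Since $\delta_{n-1}^s=\mu_n^3$, Lemma 1(a) gives

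$$\|U(t)-U(t')\|\le\mu_n^{-1}(2\mu_n^4+\mu_n^4)=3\mu_n^3\qquad\text{for }t'-\delta_{n-1}\le t\le t'.\tag{25}$$

Let $\mathcal F_n$ be the set of continuous functions $F:\mathbb R\to\mathbb C$ which vanish outside $[0,\delta_n]$ and satisfy $|F|\le\mu_n^4$. Define

$$\theta_n=\sup\{\theta\ge0:\ |U_n[F]|\le\mu_n\text{ on }[0,\theta]\text{ for all }F\in\mathcal F_n\}.$$

Consider $F(t)=\mu_n^4\chi(t/\delta_n)e^{i\xi_nt}$, where $\chi$ is the tent function of height one on $[0,1]$. It satisfies $\int e^{-z_nt}F\,dt\ge\frac12\mu_n^4\delta_ne^{-\beta_n\delta_n}$. Lemma 4 with $t_0=0$ therefore gives $\theta_n\le\tau_n$.

By the definition of $\theta_n$, there are $F_n\in\mathcal F_n$ and $t'\in[\theta_n,\theta_n+\delta_{n-1}]$ such that $|U_n[F_n]|\le\mu_n$ on $[0,t']$, with equality at $t'$. By (25),

$$\gamma_n:=U_n[F_n](\theta_n)\quad\text{satisfies}\quad|\gamma_n|\ge\mu_n/2.$$

Since $U_n[F_n](0)=0$, a second application of (25) shows that $\theta_n>\delta_{n-1}$.

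In this proof we use the times

$$t_n=\sum_{j>n}(\theta_j-\delta_{j-1}),\qquad T_n=t_n+\theta_n.$$

They are positive and tend to zero, and $T_{n+1}=t_n+\delta_n$. If $G$ is continuous and vanishes outside $[t_n,T_{n+1}]$, then

$$\|U_n[G](t)\|\le\mu_n^{-3}\max\|G\|\qquad\text{for }t\le T_n.\tag{26}$$

For scalar $G$ this follows from the definition of $\theta_n$, by translation and homogeneity. The vector-valued case follows by taking complex inner products with unit vectors.

*Step (ii): The data.* Let $(e_j)$ be the standard basis of the complex space $\ell^2$, and let $E_n$ be the closed span of $\{e_j:j\ge n\}$. It suffices to work in the Hilbert sum

$$H=\bigoplus_{n\ge n_0}(\mathbb C\oplus E_n),$$

whose elements we write as $(v_n,u_n)_n$. Indeed, every infinite-dimensional Hilbert space contains a closed subspace isometric to this one. We can place $K$ and $f$ in that subspace and compose $B$ with the orthogonal projection onto it.

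In any of these spaces, let $\pi$ denote the projection onto the closed unit ball. On the unit ball of $E_{n+1}$ define

$$\Phi_n(p)=p+(1-\|p\|)e_n\in E_n.$$

This map is $\sqrt2$-Lipschitz, and

$$1/\sqrt2\le\|\Phi_n(p)\|\le1.\tag{27}$$

For $v\in\mathbb C$ and $u\in E_{n+1}$, put

$$D_n(v,u)=\mu_n^4\,\pi(v/\mu_n^3)\,\Phi_n\big(\pi(u/\gamma_{n+1})\big).$$

Then $\|D_n\|\le\mu_n^4$. Moreover, $D_n$ is $\mu_n$-Lipschitz in $v$ and $3\mu_n^2$-Lipschitz in $u$. Hence

$$B\big((v_n,u_n)_n\big)=\big(v_n,\ c_nu_n-D_n(v_n,u_{n+1})\big)_n$$

defines a Lipschitz operator on $H$.

To check that $B$ is monotone, take $x,x'\in H$, and let $a_n$ and $q_n$ be the norms of the $v_n$- and $u_n$-components of $x-x'$. We use

$$\mu_na_nq_n\le a_n^2+\tfrac14\mu_n^2q_n^2,\qquad 3\mu_n^2q_nq_{n+1}\le\tfrac92\mu_n^2q_n^2+\tfrac12\mu_{n+1}q_{n+1}^2 .$$

Since $\mu_n\le1/10$, these inequalities give

$$
\begin{aligned}(Bx-Bx',x-x')&\ge\sum_n\big(a_n^2+\mu_nq_n^2-\mu_na_nq_n-3\mu_n^2q_nq_{n+1}\big)\\&\ge\sum_n\big(\tfrac12\mu_n-5\mu_n^2\big)q_n^2\ge0.\end{aligned}
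$$

Finally, let

$$K=\{(v_n,u_n)_n:\ |v_n|\le\mu_n,\ \|u_n\|\le\mu_n\text{ for all }n\},$$

$$\bar v_n(t)=\mu_n^{-1}F_n(t-t_n),\qquad f=(\bar v_n+k*\bar v_n,\ 0)_n.$$

The set $K$ is bounded, closed and convex. Since $|\bar v_n|\le\mu_n^3$, the load $f$ is bounded and continuous.

*Step (iii): The structure of a solution.* Suppose that $(v_n,u_n)_n$ solves (1) on $(0,T)$. We may assume $T\le1$. As $K$ is a product, the inequality holds separately in each component.

The inclusion for $v_n$ is governed by a strongly monotone operator and is solved by $\bar v_n$. By Proposition 2, $v_n=\bar v_n$. Consequently,

$$u_n=J_n(G_n-k*u_n),\qquad G_n(t)=F_n(t-t_n)\,\Phi_n\big(\pi(u_{n+1}(t)/\gamma_{n+1})\big).\tag{28}$$

Here $J_n$ is the inverse of the sum of $c_nI$ and the normal cone to the ball of radius $\mu_n$ in $E_n$. It is $\mu_n^{-1}$-Lipschitz.

Let $d_n\le1$ be the $L^\infty$ distance from $u_n$ to $C([0,T];E_n)$. If $u_{n+1}$ is replaced in (28) by a continuous function, the right-hand side becomes continuous. Hence $d_n\le3\mu_nd_{n+1}$, and iteration gives $d_n=0$. We may therefore take every $u_n$ to be continuous.

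Let $n$ be so large that $T_j\le T$ for all $j\ge n$. The function $G_n$ is continuous, vanishes outside $[t_n,T_{n+1}]$ and is bounded by $\mu_n^4$. By (26), $U_n[G_n]$ stays in the ball of radius $\mu_n$ up to time $T_n$, so it solves the first equation of (28) on $[0,T_n]$. By uniqueness,

$$u_n=U_n[G_n]\quad\text{on }[0,T_n].\tag{29}$$

*Step (iv): The contradiction.* For these $n$, put $p_n=\pi(u_n(T_n)/\gamma_n)\in E_n$. By (25) and (29) with index $n+1$,

$$\|u_{n+1}(t)-u_{n+1}(T_{n+1})\|\le3\mu_{n+1}^3\qquad\text{on }[t_n,T_{n+1}].$$

It follows that

$$\|G_n(t)-F_n(t-t_n)\Phi_n(p_{n+1})\|\le6\sqrt2\,\mu_n^4\mu_{n+1}^2\le\mu_n^4\mu_{n+1}.$$

By linearity, (26) and (29), we obtain $\|u_n(T_n)-\gamma_n\Phi_n(p_{n+1})\|\le\mu_n\mu_{n+1}$. We divide by $\gamma_n$ and use that $\pi$ is nonexpansive and fixes $\Phi_n(p_{n+1})$. This gives

$$\|p_n-\Phi_n(p_{n+1})\|\le2\mu_{n+1}.\tag{30}$$

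By (27) and (30), $\liminf_n\|p_n\|\ge1/\sqrt2$.

On the other hand, let $P_J$ be the orthogonal projection onto $E_J$. For $j<J$ we have $P_J\Phi_j(p)=P_Jp$. Applying $P_J$ to (30) for the indices $n,\dots,J-1$ and summing, we find

$$\|p_J\|\le\|P_Jp_n\|+2\sum_{j>n}\mu_j .$$

Letting first $J\to\infty$ and then $n\to\infty$ shows that $p_J\to0$. This contradiction completes the proof. □

## 7. The Criterion and Some Examples

Theorems 1–3 combine into our main result.

**Theorem 4.** *Let $k\in L^1_{\rm loc}(\mathbb R_+)$ be a real kernel of finite index, and let $H$ be infinite-dimensional. The following statements are equivalent.*

(a) *Condition (3) holds.*

(b) *For every $T>0$ and all data satisfying (5)–(11), inequality (1) has at least one solution.*

(c) *For every $T>0$ and all data satisfying (5)–(11), inequality (1) has at most one solution.*

*The equivalence remains true if (b) and (c) are restricted to bounded $K$ and $m_A=\alpha_g$. Statements (a) and (c) are equivalent whenever $\dim H\ge2$.*

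**Proof.** Theorem 1 shows that (a) implies (b) and (c). If (a) fails, Theorem 2 contradicts (c) and Theorem 3 contradicts (b). Both counterexamples have bounded $K$ and $m_A=\alpha_g$. □

Assumption (15) cannot simply be omitted. The kernel $k=0$ satisfies (3) and (14), but it does not give uniqueness.

In the examples below, $\mathcal Lk$ is the Laplace transform over all of $\mathbb R_+$. If $e^{-\sigma t}k\in L^1(\mathbb R_+)$, then

$$\mathcal Lk(z)-\hat k(z)=O(e^{-\operatorname{Re}z})\qquad\text{for }\operatorname{Re}z\ge\sigma.\tag{31}$$

**Example 1.** *(Positive type and Abel kernels.)* If $\operatorname{Re}\mathcal Lk\ge0$ in some right half-plane, then (31) gives $\mu(\beta)=O(e^{-\beta})$, so (3) holds.

The kernel $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ has finite index and $\mathcal Lk(z)=z^{-\alpha}$. The preceding observation applies when $\alpha\le1$. If $\alpha>1$, then $\operatorname{Re}z^{-\alpha}<0$ on a ray in the open right half-plane, so $\mu(\beta)\ge c\beta^{-\alpha}$ for large $\beta$. Thus (3) holds exactly for $0<\alpha\le1$.

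**Example 2.** *(Beyond $k'\in BV$.)* Let $k$ be absolutely continuous on $[0,1]$ with $k(0)>0$. Assume that $q=k'\mathbf 1_{(0,1)}$ satisfies

$$\int_{\mathbb R}|q(t+h)-q(t)|\,dt=O\big(h\log(1/h)\big)\qquad\text{as }h\to0+.\tag{32}$$

The proof of Lemma 1(c) gives $|\hat q(z)|\le C|z|^{-1}\log|z|$ for large $|z|$. Since $z\hat k(z)=k(0)-k(1)e^{-z}+\hat q(z)$, for large $\operatorname{Re}z$ we have

$$\operatorname{Re}\hat k(z)\ge\frac{k(0)\operatorname{Re}z-C\log|z|}{|z|^2}-Ce^{-\operatorname{Re}z}.$$

The fraction can be negative only if $|z|\ge e^{c\operatorname{Re}z}$, where $c=k(0)/C$. Hence $\mu$ decays exponentially. Theorem 1 applies, and by Proposition 3(b) its error estimate has a Hölder rate.

**Example 3.** *(The borderline.)* Let $a_j\ge1$ grow at most polynomially, and put

$$k(t)=1+\sum_{j\ge1}a_j2^{-j}(1-e^{-2^jt}),\qquad S_J=\sum_{j\le J}a_j,\qquad C_1=1+\sum_{j\ge1}a_j2^{-j}.$$

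This kernel is bounded and increasing, with $k(0+)=1$, so it has finite index. We claim that *(3) holds if and only if $\sum_J1/S_J=\infty$.* For $z=\beta+i\xi$,

$$|z|^2\operatorname{Re}\mathcal Lk(z)=\beta+\sum_ja_j\frac{\beta(\beta+2^j)-\xi^2}{(\beta+2^j)^2+\xi^2}.\tag{33}$$

If $|z|\le2^J$, the right-hand side is at least $\beta-S_{2J}-C_1$. If $|z|>2^J$, then $|\mathcal Lk(z)|\le C_12^{-J}$. Since $S_{2J}\ge2J$, (31) gives $\mu(S_{2J}+C_1)=O(2^{-J})$. Thus $b(J/2)\le S_{2J}+C_1$ for large $J$. By (16), divergence of the series implies (3).

Conversely, suppose that the series converges. Then $S_J/J\to\infty$. Take $\xi=2^J$ and $\beta=S_J/(10C_1)$, so that $\beta\le\xi$ for large $J$. The right-hand side of (33) is at most $C_1\beta-S_J/5=-S_J/10$. By (31), $\mu(\beta)\ge4^{-J}$ for large $J$. Hence $b(2J)\ge S_J/(10C_1)$, and (3) fails.

For $a_j=j^{\theta-1}$ with $\theta\ge1$, both $k(h)-1$ and the integral in (32) are of order $h\log^\theta(1/h)$. Condition (3) holds for $\theta=1$ and fails for every $\theta>1$. The power of the logarithm in (32) is therefore optimal.

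**Example 4.** *(An ill-posed decreasing kernel.)* Let

$$k(t)=e^{-t}-\varepsilon\sum_{j\ge1}j^44^{-j}\cos(2^jt).$$

For small $\varepsilon>0$, this kernel is positive and strictly decreasing on $[0,1]$. It belongs to $C^{1,\gamma}$ for every $\gamma<1$. The Laplace transform of each cosine has positive real part, so at $z=j^{3/2}+i2^j$,

$$\operatorname{Re}\mathcal Lk(z)\le4^{-j}\big(j^{3/2}+1-\tfrac\varepsilon2j^{5/2}\big).$$

By (31), $\mu(j^{3/2})\ge4^{-j}$ for large $j$. Hence $\log(1/\mu(\beta))=O(\beta^{2/3})$, and (3) fails. Both Theorem 2 and Theorem 3 apply to this kernel.

## 8. Conclusions

For scalar convolution kernels of finite index, condition (3) determines exactly when the strict smallness assumption for the history-dependent inequality (1) can be relaxed to include equality. If (3) holds, the problem is uniquely solvable under (5)–(11), and the primitives of the regularized solutions converge with an explicit error bound. If (3) fails, uniqueness can fail in the plane and existence can fail in infinite dimensions. In particular, the solvability result for critical elliptic inequalities on bounded sets [3] has no unconditional analogue for inequalities with memory.

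Three questions are not settled here. First, the operator in Theorem 3 is not a gradient, and we do not know whether (3) is necessary for existence when $M$ is a convex subdifferential. For uniqueness it is necessary, by Theorem 2. Second, the counterexamples use rotations and give no information when $H=\mathbb R$. Third, it would be useful to find an exact criterion for kernels which are not of finite index and for nonlinear history-dependent operators.
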